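# A Short Proof that K-ary Trees Can Be Optimally Ordered in $O(4^k n^3)$ Time and $O(n^2)$ Space

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A clustering tree can be drawn with its leaves in many different orders, and the optimal leaf ordering problem asks for one that maximizes the total similarity of neighboring leaves. Bar-Joseph, Demaine, Gifford, Srebro, Hamel and Jaakkola gave an algorithm for trees with $n$ leaves and at most $k$ children per node, with stated bounds of $O(4^k n^3)$ time and $O(kn^2)$ space. Its analysis rests on two nested cubic recurrences and a product of factorials, and is carried out in detail only when $k$ is a power of two.

**Results:** We give a simpler proof that covers every $k\ge 2$. We compute the dynamic programming table one row at a time, which makes the cost of each step linear in the number of leaves it appends. The time bound then follows from one short induction. For arbitrary real similarities, with unit cost for storing, adding and comparing numbers, we find an optimal ordering in $O(4^k n^3)$ time and $O(n^2)$ space. The constants do not depend on $k$.

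## 1 Introduction

Hierarchical clustering determines which genes belong together, but it leaves open the order of the children at each node. Optimal leaf ordering uses this freedom to place similar genes next to each other. The main theoretical result of Bar-Joseph *et al.* [1] is that this can be done for a $k$-ary tree in $O(4^k n^3)$ time and $O(kn^2)$ space. The point of the result is that the time is singly exponential in $k$ while the memory is not exponential at all.

Their algorithm splits the children of a node into two groups, solves each group for all pairs of end leaves, and merges the two tables. The cost of a merge is a cubic polynomial in the sizes of the groups. These polynomials must be tracked through an induction over the splits, and again through an induction over the tree. The outcome is a quotient of factorials, which is estimated by Stirling's formula.

In this paper we avoid merging tables. We fix the first leaf of the ordering and keep a single vector, which holds the best score for each possible last leaf. The only operation is to append a group of sibling subtrees to such a vector, and we show that it costs $O(4^k n)$ *per appended leaf*. A bound of this form simply adds up, both over the two halves of a group and along the tree. Each of the $n$ first leaves has $n-1$ leaves appended to it, so the total is $O(4^k n^3)$. The memory drops to $O(n^2)$, since only one table is stored. As in [1], numbers are stored, added and compared at unit cost.

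Section 2 defines the problem and presents the algorithm and its analysis. Section 3 summarizes the argument, and the Appendix contains the induction for the running time. We take the tree as given, and do not discuss the heuristic of [1] for constructing it.

### 1.1 Related work

Burkard, Deineko and Woeginger [4] solved the ordering problem for PQ-trees in $O(2^k n^3)$ time, using $O(2^k n^2)$ space. For gene expression data the problem was studied in [2], which gives an $O(n^4)$ algorithm for binary trees, and then in [1], which is the work closest to ours. The table $M$ below, its storage by least common ancestors, and the two-stage maximum in Equation 3 all come from this line of work. Brandes [3] obtained $O(n^2\log n)$ time and $O(n)$ space for binary trees of height $\log n+O(1)$.

Saving space by trying every possible first half of a path goes back to Gurevich and Shelah [7], and is also the method of [1]. Jabal Ameli, Nederlof and Wang [8, Appendix A] record a short folklore version that solves the travelling salesman problem on $N$ cities in $4^N N^{O(1)}$ time and polynomial space. It corresponds to a tree with one internal node and, like [1], merges tables for all pairs of endpoints. It does not address the cubic bound for a whole tree.

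Passing one partial solution per endpoint from the first half of a path to the second is an idea from the randomized $k$-path algorithm of Chen *et al.* [5]. Deineko and Tiskin [6] replaced all-pairs tables by single-source ones, and charged work to pairs of vertices, for the more special problem of double-tree shortcutting. They note that their algorithm does not improve on [4] for general PQ-trees. Our contribution is to combine these ideas into a short proof of the theorem of [1], with a smaller space bound. No result from these papers is assumed below.

## 2 Optimal leaf ordering

In this section we state the theorem, derive three identities, and turn them into an algorithm. We compute the optimal score first and then recover an ordering that attains it.

### 2.1 Problem statement

Let $T$ be a rooted tree with $n$ leaves in which every internal node has between $2$ and $k$ children. (A node with one child can be contracted without changing the problem.) Let $S$ be any real $n$ by $n$ matrix indexed by the leaves. It need not be symmetric or nonnegative. We write $L(v)$ for the set of leaves in the subtree of a node $v$, and $L(X)$ for the union of these sets over a set $X$ of siblings.

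**Orderings** are defined recursively. The only ordering of a leaf is the leaf itself. An ordering of a nonempty set $X$ of siblings is obtained by choosing an ordering of each member of $X$ and concatenating these in any order. An ordering of an internal node is an ordering of the set of its children. The **score** of a sequence of leaves is

$$D(z_1\dots z_p)=\sum_{t=1}^{p-1}S(z_t,z_{t+1}).$$

**Theorem 2.1** *An ordering of the root of $T$ with maximum score can be found deterministically in $O(4^k n^3)$ time and $O(n^2)$ space, when numbers are stored, added and compared at unit cost. The implied constants are absolute.*

### 2.2 Appending subtrees to a vector

Let $M(v,i,j)$ be the maximum score of an ordering of $v$ with first leaf $i$ and last leaf $j$. Throughout, a maximum over the empty set is $-\infty$. The optimal score is the largest entry of $M$ at the root.

A **vector** assigns a value in $\mathbb R\cup\{-\infty\}$ to each of the $n$ leaves. For a vector $f$ and a nonempty set $X$ of siblings, define the vector $f*X$ by

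$$(f*X)(j)=\max\{\,f(h)+D(h\sigma)\;:\;h\text{ a leaf},\ \sigma\text{ an ordering of }X\text{ ending in }j\,\}. \tag{1}$$

Thus, if $f(h)$ is the best score of a prefix ending in $h$, then $f*X$ holds the best scores after the subtrees of $X$ are appended.

**Lemma 2.2** *Let $u$ be a child of $v$, let $Y$ be the set of the other children of $v$, and let $i\in L(u)$. Then*

$$M(v,i,\cdot)=M(u,i,\cdot)*Y. \tag{2}$$

*For every vector $f$, node $u$, and set $X$ of at least two siblings,*

$$(f*\{u\})(j)=\max_{l\in L(u)}\Big(\max_h\big(f(h)+S(h,l)\big)+M(u,l,j)\Big), \tag{3}$$

$$f*X=\max_{A\subset X,\ |A|=\lfloor |X|/2\rfloor}\ (f*A)*(X\setminus A), \tag{4}$$

*where the last maximum is taken entry by entry.*

**Proof:** If a sequence $\sigma$ ends in $h$, then $D(\sigma\tau)=D(\sigma)+D(h\tau)$. The orderings of $v$ that start with $i$ are exactly the sequences $\sigma\tau$ in which $\sigma$ is an ordering of $u$ starting with $i$ and $\tau$ is an ordering of $Y$. Maximizing first over the $\sigma$ with a given last leaf $h$ gives (2).

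If $\sigma$ starts with $l$, then $D(h\sigma)=S(h,l)+D(\sigma)$. Grouping the orderings in (1) by their first leaf $l$ gives (3).

Finally, applying (1) twice shows that entry $j$ of $(f*A)*(X\setminus A)$ is the maximum of $f(h)+D(h\sigma\tau)$ over all leaves $h$, orderings $\sigma$ of $A$, and orderings $\tau$ of $X\setminus A$ ending in $j$. Every such $\sigma\tau$ is an ordering of $X$. Conversely, every ordering of $X$ ending in $j$ has this form, with $A$ consisting of its first $\lfloor |X|/2\rfloor$ subtrees. This gives (4). ■

### 2.3 Ordering k-ary trees

The algorithm in Figure 1 evaluates these three identities. Since children are processed before their parents, every row of $M$ is complete before it is read. By Lemma 2.2, $Append(f,X)$ returns $f*X$ and $Table$ computes $M$.

```
Table(T, S) {
    M(i,i,i) = 0 for every leaf i          // unset entries are −∞
    for all internal nodes v, children before parents
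        for all children u of v and all i ∈ L(u)
            M(v,i,·) = Append(M(u,i,·), children(v) \ {u})     // (2)
}

Append(f, X) {
    g = the vector with all entries −∞
    if X = {u} {                                               // (3)
        for all l ∈ L(u)   e(l) = max over h of f(h) + S(h,l)
        for all j ∈ L(u)   g(j) = max over l ∈ L(u) of e(l) + M(u,l,j)
    } else
        for all A ⊂ X with |A| = ⌊|X|/2⌋                       // (4)
            g = max(g, Append(Append(f, A), X \ A))
    return g
}
```

Figure 1: Computing the table $M$ one row at a time.

**Space.** An ordering of an internal node starts and ends under different children. Hence $M(v,i,j)$ can be finite only when $v$ is the least common ancestor of $i$ and $j$, and all of $M$ fits in one $n$ by $n$ array. Cell $(i,j)$ holds the finite value together with the name of $v$, and a lookup with any other node returns $-\infty$. The subsets $A$ are generated one at a time, so each active call of $Append$ uses $O(n)$ space. The recursion has depth at most $n$, and the total is $O(n^2)$.

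**Running time.** Lemma 4.1 in the Appendix shows that $Append(f,X)$ takes $O(4^{|X|}\,n\,|L(X)|)$ time. This also covers the $O(n)$ time for reading and writing a row. Now fix a leaf $i$. For this leaf, $Table$ makes one call at each proper ancestor $v$ of $i$, and the leaves appended by that call are those whose least common ancestor with $i$ is $v$. These sets partition the other $n-1$ leaves. The calls for $i$ therefore take $O(4^k n^2)$ time together, and summing over $i$ gives $O(4^k n^3)$.

### 2.4 Recovering the ordering

To recover an ordering we let $Append$ record its choices. Let $g=f*X$ and $m=|X|$. A **witness** for a finite entry $g(j)$ consists of a leaf $j_0$ and a list of triples $(u_t,l_t,j_t)$, $1\le t\le m$, such that $X=\{u_1,\dots,u_m\}$, $j_m=j$ and

$$g(j)=f(j_0)+\sum_{t=1}^m\big(S(j_{t-1},l_t)+M(u_t,l_t,j_t)\big). \tag{5}$$

In Equation 3, the maximizing $h$ and $l$ give the witness $h,(u,l,j)$. In Equation 4, take the outer call's witness for $j$, and replace its initial leaf $h$ by the inner call's witness for $h$. The result is kept whenever it improves $g(j)$.

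Recording takes $O(m)=O(n)$ time per finite entry in each round, which Lemma 4.1 allows for. An active call on $m$ siblings now uses $O(mn)$ space. From one level of the recursion to the next, $m$ falls to at most $\lceil m/2\rceil\le 2m/3$, so all active calls together still use $O(n^2)$ space.

We do not store witnesses in the table. Instead, we expand a finite entry $M(v,i,j)$ as follows. If $v$ is a leaf, output it. Otherwise, let $u$ be the child of $v$ with $i\in L(u)$, repeat the call that computed $M(v,i,\cdot)$, and keep only the witness for $j$. Then expand

$$M(u,i,j_0),\quad M(u_1,l_1,j_1),\quad\dots,\quad M(u_m,l_m,j_m)$$

in this order. By Equation 5 and induction on the height of $v$, the output is an ordering of $v$ from $i$ to $j$ with score $M(v,i,j)$.

Expanding a largest entry at the root thus yields an optimal ordering. Each node is visited once, so no call made by $Table$ is repeated more than once, and the witnesses that are kept have total size $O(n)$. The bounds of Section 2.3 are unchanged, and Theorem 2.1 follows. ■

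## 3 Summary and future work

We have shown that an optimal leaf ordering of a $k$-ary tree can be found in $O(4^k n^3)$ time and $O(n^2)$ space in the unit cost model. This implies the ordering theorem of [1]. Charging the work to the appended leaves removes the cubic recurrences, the factorials, Stirling's formula, and the distinction between powers of two and other values of $k$.

We do not claim that the factor $4^k$ is best possible. Recent preprints such as [9] announce subexponential algorithms for the travelling salesman problem, and it would be interesting to know what they imply for trees when only quadratic space is allowed. A more modest question is whether an argument as elementary as the present one can reach the $O(2^k n^3)$ time of [4] in $O(n^2)$ space.

## 4 Appendix

It remains to bound the running time of $Append$. A call with $X=\{u\}$ computes $2|L(X)|$ maxima of at most $n$ terms each. For larger $X$, consider one round of the loop, apart from its two recursive calls. It generates the next subset $A$ in lexicographic order, updates $g$, and possibly copies up to $|L(X)|$ witnesses of length $O(n)$. We charge the initialization of $g$ to the first round.

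In both cases the work is $O(n|L(X)|)$. We measure time in **units** of $cn$ steps, where the absolute constant $c$ is chosen so that this work is at most $|L(X)|$ units.

**Lemma 4.1** *If $|X|=m\ge1$, then $Append(f,X)$ takes at most $(4^m-2)\,|L(X)|$ units, with or without witnesses.*

**Proof:** We use induction on $m$. The case $m=1$ holds by the choice of the unit.

Let $m\ge2$. There are at most $2^{m-1}$ rounds, since the sizes of the subsets $A$ all have the same parity. In each round, $A$ and $X\setminus A$ have at most $(m+1)/2$ members each, and their leaves partition $L(X)$. The two recursive calls therefore take at most $(2^{m+1}-2)|L(X)|$ units together, and the rest of the round takes at most $|L(X)|$ units. The total is at most

$$2^{m-1}\,(2^{m+1}-1)\,|L(X)|\;\le\;(4^m-2)\,|L(X)|. \qquad ■$$
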